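# The implicit midpoint rule for nonexpansive mappings with unbounded stepsizes: a sharp growth condition in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the implicit midpoint rule with arbitrary stepsizes $h_n>0$ in an infinite-dimensional Hilbert space. The iterates converge weakly to a fixed point and satisfy $\|x_{n+1}-x_n\|\to0$, for every nonexpansive mapping with a fixed point and every initial point, if and only if $\sum h_n=\infty$ and $h_n^2=O(h_0+\dots+h_n)$. For a class of stepsizes containing all nondecreasing sequences and all sequences with $h_{n+1}/h_n\to1$, the same conditions characterize weak convergence to a fixed point alone. In particular, stepsizes of order $n$ always give weak convergence. Stepsizes of order $n\log n$ give convergence in finite dimensions but can fail in $\ell^2$. Applications to periodic solutions, Fredholm equations and the relaxed proximal point algorithm are given.

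**MSC:** 47J25; 47H09; 47H05; 65J15

**Keywords:** implicit midpoint rule; nonexpansive mapping; unbounded stepsizes; weak convergence; proximal point algorithm; Hilbert space

## 1 Introduction

The implicit midpoint rule (IMR) approximates a solution of $y'=f(y)$ by the recursion

$$y_{n+1}=y_n+h_nf\Big(\frac{y_n+y_{n+1}}2\Big).$$

For dissipative equations it is contractive however large the stepsizes are [1]. It is therefore natural to ask how fast the stepsizes may grow if the iterates are still to approach an equilibrium.

Let $T$ be a nonexpansive self-mapping of a Hilbert space $H$, that is, $\|Tx-Ty\|\le\|x-y\|$ for $x,y\in H$. Its fixed points are the equilibria of $y'=Ty-y$. Alghamdi, Alghamdi, Shahzad and Xu [2] proposed two forms of the IMR for finding them. We state both with a larger range of parameters.

**Algorithm I** Given $x_0\in H$ and $h_n\in(0,\infty)$, let

$$x_{n+1}=x_n-h_n\Big[\frac{x_n+x_{n+1}}2-T\Big(\frac{x_n+x_{n+1}}2\Big)\Big],\quad n\ge0.\tag{1.1}$$

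**Algorithm II** Given $x_0\in H$ and $t_n\in(0,2)$, let

$$x_{n+1}=(1-t_n)x_n+t_nT\Big(\frac{x_n+x_{n+1}}2\Big),\quad n\ge0.\tag{1.2}$$

The two algorithms coincide under the correspondence

$$t_n=\frac{2h_n}{2+h_n},\qquad h_n=\frac{2t_n}{2-t_n},\tag{1.3}$$

which is assumed throughout.

The main result of [2], Theorem 2.6, gives weak convergence of (1.2) to a fixed point, when one exists, provided that $t_n\in(0,1)$, $t_{n+1}^2=O(t_n)$ and $\liminf t_n>0$. Its proof also gives $\|x_{n+1}-x_n\|\to0$. Later papers treat ergodic means [3], viscosity variants [4], uniformly convex Banach spaces [5] and hyperbolic spaces [6]. As far as we know, all of them keep the stepsizes bounded. The IMR is also a relaxed proximal point algorithm (see Section 3.3), so the theorem of Eckstein and Bertsekas [7] covers the case $0<\inf h_n\le\sup h_n<\infty$. See [8, Section 5] and [9] for more recent accounts of that method.

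Our concern is with unbounded stepsizes. Put

$$\sigma_n=\sum_{k=0}^nh_k,\qquad M_n=\max_{0\le k\le n}h_k,$$

and consider the conditions

- **(H1)** $\sigma_n\to\infty$;
- **(H2)** $\sup_n h_n^2/\sigma_n<\infty$;
- **(H3)** $\sup_{i\ge1}\limsup_{n\to\infty}h_n/h_{n+i}<\infty$.

The last one is a regularity condition. It holds if $\{h_n\}$ is within constant factors of a nondecreasing sequence, or if $h_{n+1}/h_n\to1$.

We prove that (H1) and (H2) imply weak convergence to a fixed point and $\|x_{n+1}-x_n\|\to0$ whenever $T$ has a fixed point (Theorem 2.5). In infinite dimensions, no other stepsizes guarantee these two conclusions for all such $T$ and all $x_0$. Under (H3), no other stepsizes guarantee even the first conclusion (Theorem 2.11). This last statement is false if (H3) is omitted (Proposition 2.13).

The proof of sufficiency rests on a Lyapunov function built with the transportation formula for enlargements of monotone operators, due to Burachik, Sagastizábal and Svaiter [10]. For necessity we prescribe $T$ on a countable set and apply the Kirszbraun–Valentine theorem. Genel and Lindenstrauss [11] and Bauschke and Tung [12] used this device to disprove strong convergence of firmly nonexpansive iterations. Here it is weak convergence that has to fail, and the stepsizes are given in advance.

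## 2 Convergence analysis

In this section $H$ is a real Hilbert space, $T:H\to H$ is nonexpansive, and its fixed point set $\operatorname{Fix}(T)$ is nonempty. The operator $A=I-T$ is $2$-Lipschitz and satisfies

$$\langle x-y,Ax-Ay\rangle\ge\tfrac12\|Ax-Ay\|^2,\quad x,y\in H.\tag{2.1}$$

For $\lambda>0$ and $x\in H$, the mapping $m\mapsto(x+\lambda Tm)/(1+\lambda)$ is a contraction. Hence $J_\lambda=(I+\lambda A)^{-1}$ is single-valued and defined on all of $H$. Set $R_h=2J_{h/2}-I$, so that

$$R_h\big(m+\tfrac h2Am\big)=m-\tfrac h2Am,\quad m\in H.\tag{2.2}$$

Then (1.1) has the unique solution $x_{n+1}=R_{h_n}x_n$. We write

$$m_n=\tfrac12(x_n+x_{n+1})=J_{h_n/2}x_n,\qquad a_n=Am_n=(x_n-x_{n+1})/h_n.$$

### 2.1 Properties of Algorithm I

We begin with some standard estimates.

**Lemma 2.1** *The mappings $R_h$ and $I-J_\lambda$ are nonexpansive. Moreover:*

(i) *for $p\in\operatorname{Fix}(T)$, the sequence $\{\|x_n-p\|\}$ is nonincreasing and $\sum_nh_n\|a_n\|^2\le\|x_0-p\|^2$;*

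(ii) $\|Ax_n\|\le(1+h_n)\|a_n\|$;

(iii) *$\|x-J_\lambda x\|\le\|x-J_\mu x\|$ for $x\in H$ and $0<\lambda\le\mu$.*

*Proof* Let $m=J_{h/2}x$ and $m'=J_{h/2}y$. By (2.1) and (2.2),

$$\|x-y\|^2-\|R_hx-R_hy\|^2=2h\langle m-m',Am-Am'\rangle\ge h\|Am-Am'\|^2.$$

Thus $R_h$ and $I-J_\lambda=(I-R_{2\lambda})/2$ are nonexpansive. Taking $x=x_n$, $y=p$ and summing gives (i). Part (ii) follows from $\|x_n-m_n\|=h_n\|a_n\|/2$.

For (iii), let $\lambda<\mu$, $u=x-J_\lambda x$ and $w=x-J_\mu x$. Monotonicity of $A$ gives

$$0\le\Big\langle w-u,\frac u\lambda-\frac w\mu\Big\rangle=\Big(\frac1\lambda-\frac1\mu\Big)\langle w-u,u\rangle-\frac1\mu\|w-u\|^2.$$

Hence $\langle w,u\rangle\ge\|u\|^2$, and so $\|w\|\ge\|u\|$. □

The next lemma controls the residual through any number of changes of stepsize, with no accumulation of constants.

**Lemma 2.2** *Let $u\in H$, $\mu>0$, $y_0=u-\mu Au$ and $y_{k+1}=R_{2\lambda_k}y_k$, where $0<\lambda_k\le\mu$. Then*

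$$\|y_k-J_\mu y_k\|\le\mu\|Au\|,\quad k\ge0.$$

*Proof* We construct $u_k,b_k\in H$ and $\varepsilon_k\ge0$ such that

$$\langle u_k-w,b_k-Aw\rangle+\varepsilon_k\ge0\quad\text{for all }w\in H,\tag{2.3}$$

$$y_k=u_k-\mu b_k,\qquad \|b_k\|^2+2\varepsilon_k/\mu\le\|Au\|^2.\tag{2.4}$$

For $k=0$ take $(u_0,b_0,\varepsilon_0)=(u,Au,0)$. Given the $k$th triple, put

$$m=J_{\lambda_k}y_k,\quad a=Am,\quad\theta=\frac{2\lambda_k}{\mu+\lambda_k}\in(0,1],\quad P=\langle m-u_k,a-b_k\rangle.$$

By (2.3), $P\ge-\varepsilon_k$. Define

$$u_{k+1}=u_k+\theta(m-u_k),\quad b_{k+1}=b_k+\theta(a-b_k),\quad\varepsilon_{k+1}=(1-\theta)(\varepsilon_k+\theta P)\ge0.$$

Property (2.3) is preserved, because

$$\langle u_{k+1}-w,b_{k+1}-Aw\rangle+\varepsilon_{k+1}=(1-\theta)\big[\langle u_k-w,b_k-Aw\rangle+\varepsilon_k\big]+\theta\langle m-w,a-Aw\rangle.$$

From $m+\lambda_ka=y_k=u_k-\mu b_k$ we get $m-u_k=-(\mu b_k+\lambda_ka)$. Therefore

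$$u_{k+1}-\mu b_{k+1}=y_k-\theta(\mu+\lambda_k)a=y_k-2\lambda_ka=y_{k+1}$$

and

$$b_{k+1}+b_k=\frac{2(\mu b_k+\lambda_ka)}{\mu+\lambda_k}=-\frac{2-\theta}\mu(m-u_k).$$

Taking the inner product with $b_{k+1}-b_k=\theta(a-b_k)$ gives $\|b_{k+1}\|^2-\|b_k\|^2=-\theta(2-\theta)P/\mu$. Consequently,

$$\Big(\|b_{k+1}\|^2+\frac{2\varepsilon_{k+1}}\mu\Big)-\Big(\|b_k\|^2+\frac{2\varepsilon_k}\mu\Big)=-\frac\theta\mu(2\varepsilon_k+\theta P)\le0.$$

This completes the induction.

Now take $w=J_\mu y_k$ in (2.3). Since $u_k-w=\mu(b_k+Aw)$, we obtain

$$\|Aw\|^2\le\|b_k\|^2+\varepsilon_k/\mu\le\|Au\|^2.$$

As $y_k-w=\mu Aw$, the lemma follows. □

**Lemma 2.3** *For $0\le j\le n$,*

$$\|x_{n+1}-x_n\|\le2M_n\|a_j\|,\qquad\|Ax_n\|\le2(1+M_n)\|a_j\|.$$

*Proof* Let $\mu=M_n/2$. We first find $y\in H$ with

$$\|x_n-y\|\le\mu\|a_j\|,\qquad\|y-J_\mu y\|\le\mu\|a_j\|.\tag{2.5}$$

If $j=n$, take $y=m_n+\mu a_n$. If $j<n$, the point $x_{j+1}=m_j-h_ja_j/2$ is within $\mu\|a_j\|$ of $y_0=m_j-\mu a_j$. Apply $R_{h_k}$ to both points, successively for $j<k<n$, and let $y$ be the resulting image of $y_0$. Then (2.5) follows from nonexpansivity and Lemma 2.2.

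Since $I-J_\mu$ is nonexpansive, (2.5) gives $\|x_n-J_\mu x_n\|\le2\mu\|a_j\|$. It remains to note that

$$\|x_{n+1}-x_n\|=2\|x_n-J_{h_n/2}x_n\|\le2\|x_n-J_\mu x_n\|$$

by Lemma 2.1(iii), and that

$$\|Ax_n\|\le\|AJ_\mu x_n\|+2\|x_n-J_\mu x_n\|=(\mu^{-1}+2)\|x_n-J_\mu x_n\|.\qquad\square$$

### 2.2 Convergence of Algorithms I and II

We need three classical facts: the demiclosedness principle, Opial's lemma and the Kirszbraun–Valentine theorem.

**Lemma 2.4** (see [13])

(i) *If $y_n\to y$ weakly and $\|y_n-Ty_n\|\to0$, then $Ty=y$.*

(ii) *Let $\emptyset\ne C\subset H$. If $\lim\|y_n-p\|$ exists and is finite for each $p\in C$, and all weak cluster points of $\{y_n\}$ lie in $C$, then $\{y_n\}$ converges weakly to a point of $C$.*

(iii) *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Theorem 2.5** *Let $T:H\to H$ be nonexpansive with $\operatorname{Fix}(T)\ne\emptyset$. Let $\{x_n\}$ be generated by Algorithm I or II, and let $d=\operatorname{dist}(x_0,\operatorname{Fix}(T))$. Then*

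$$\|x_{n+1}-x_n\|\le\frac{2M_nd}{\sqrt{\sigma_n}},\qquad\|x_n-Tx_n\|\le\frac{2(1+M_n)d}{\sqrt{\sigma_n}},\quad n\ge0.\tag{2.6}$$

*If (H1) and (H2) hold, then $\|x_{n+1}-x_n\|\to0$, $\|x_n-Tx_n\|\to0$, and $\{x_n\}$ converges weakly to a fixed point of $T$.*

*Proof* Let $r_n=\min_{j\le n}\|a_j\|$. Lemma 2.1(i) gives $\sigma_nr_n^2\le d^2$, so (2.6) follows from Lemma 2.3.

For $n>N$ we also have

$$(\sigma_n-\sigma_N)r_n^2\le\sum_{j>N}h_j\|a_j\|^2.$$

Under (H1), letting $n\to\infty$ and then $N\to\infty$ shows that $\sigma_nr_n^2\to0$. In particular, $r_n\to0$. Since $\{\sigma_n\}$ increases, (H2) implies $M_n^2=O(\sigma_n)$. Thus $(1+M_n)r_n\to0$, and Lemma 2.3 gives the two norm limits. Weak convergence now follows from Lemma 2.1(i) and Lemma 2.4(i), (ii). □

Bounded stepsizes always satisfy (H2), since $h_n^2/\sigma_n\le h_n$. So for $t_n\in(0,1)$ the hypotheses of [2] are replaced by $\sum t_n=\infty$. The theorem also admits every sequence with $1\le h_n\le\sqrt{n+1}$, however irregular. It admits $t_n=2-1/(n+1)$ as well, for which $h_n=4n+2$.

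For comparison, we record what the usual compactness argument gives. A mapping is called compact if it sends bounded sets to relatively compact sets. In finite dimensions every nonexpansive mapping is compact.

**Proposition 2.6** *If $T$ is compact and*

$$\sum_nt_n(2-t_n)=\infty,\tag{2.7}$$

*then $\{x_n\}$ converges strongly to a fixed point. If (2.7) fails and $H\ne\{0\}$, there are a compact nonexpansive $T$ with $\operatorname{Fix}(T)=\{0\}$ and a point $x_0$ such that $\{x_n\}$ does not converge weakly to $0$.*

*Proof* We have $t_n(2-t_n)=8h_n/(2+h_n)^2$. Hence $\sum t_n(2-t_n)\|Ax_n\|^2<\infty$ by Lemma 2.1(i), (ii). Under (2.7), $Ax_n\to0$ along a subsequence. By compactness, a further subsequence converges strongly to a fixed point. By Lemma 2.1(i), so does the whole sequence.

Suppose that (2.7) fails. Take a unit vector $x_0$ and $\omega\in(0,1)$ with $\omega h_n\ne2$ for all $n$. Let $Tx=(1-\omega)\langle x,x_0\rangle x_0$. Then $x_{n+1}=q_nx_n$ with $q_n=(2-\omega h_n)/(2+\omega h_n)\ne0$, and

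$$0<1-q_n^2=\frac{8\omega h_n}{(2+\omega h_n)^2}\le\frac{t_n(2-t_n)}\omega.$$

Thus $\prod q_n^2>0$, so $\langle x_n,x_0\rangle\not\to0$. □

### 2.3 Necessity of the conditions

We shall construct approximate orbits and then pass to exact ones. A *chain* is a family of pairs of vectors $(z_k,v_k)$ indexed by an interval of nonnegative integers. The endpoints of its $k$th step are

$$z_k^-=z_k+\tfrac12h_kv_k,\qquad z_k^+=z_k-\tfrac12h_kv_k.$$

Its *defect* is

$$\sum_k\big(\|z_{k+1}^--z_k^+\|+\|v_{k+1}-v_k\|\big),$$

where the sum runs over pairs of consecutive indices of the chain. The chain is *monotone* if $\langle z_k,v_k\rangle\ge0$ and $\langle z_k-z_l,v_k-v_l\rangle\ge0$ for all $k,l$.

**Lemma 2.7** *Let $(z_k,v_k)_{k\ge0}$ be a monotone chain in $H$ with defect $\Delta<\infty$. Then there are a nonexpansive $T:H\to H$ with $T0=0$ and a point $x_0$ for which Algorithm I satisfies*

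$$\|x_n-z_n^--\tfrac12v_n\|\le\Delta,\quad n\ge0.$$

*Proof* Set $T0=0$ and $T(z_k+v_k/2)=z_k-v_k/2$. Apply the identity

$$\|z+v/2\|^2-\|z-v/2\|^2=2\langle z,v\rangle$$

to the pairs of the chain and to their differences. It shows that $T$ is well defined and nonexpansive. Extend $T$ to $H$ by Lemma 2.4(iii).

Since $A(z_k+v_k/2)=v_k$, (2.2) gives $R_{h_k}(z_k^-+v_k/2)=z_k^++v_k/2$. As $R_{h_k}$ is nonexpansive,

$$\|x_{k+1}-z_{k+1}^--\tfrac12v_{k+1}\|\le\|x_k-z_k^--\tfrac12v_k\|+\|z_{k+1}^--z_k^+\|+\tfrac12\|v_{k+1}-v_k\|.$$

Take $x_0=z_0^-+v_0/2$ and sum. □

The next lemma produces a path on the unit sphere which oscillates in a direction $e$, while its midpoints remain almost orthogonal to $e$. The amplitude of the oscillation does not depend on the length of the path.

**Lemma 2.8** *Let $L\ge1$, and let $K$ be a positive multiple of $4$. Let $0<\Gamma_0\le\dots\le\Gamma_{K-1}$ and $\Gamma_l/L\le\eta_l\le\Gamma_l$ for $0\le l<K$. Then there are unit vectors $e,y_0,\dots,y_K$ in a separable Hilbert space such that, with*

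$$z_l=\frac{y_l+y_{l+1}}2,\qquad v_l=\frac{y_l-y_{l+1}}{\eta_l},$$

*the following hold for $0\le k,l<K$:*

(i) *$\langle z_l,v_l\rangle=0$ and $\langle z_k,v_l\rangle+\langle z_l,v_k\rangle\le0$;*

(ii) *$\langle y_0,y_K\rangle\ge0$, $\langle v_l,y_K\rangle\le0$ and $0\le\Gamma_l\langle v_l,y_0\rangle\le\langle z_l,y_0\rangle$;*

(iii) *$\langle y_0,e\rangle=\langle y_K,e\rangle=0$, $\langle y_{K/2},e\rangle=1/(6L)$ and $|\langle z_l,e\rangle|\le1/K$.*

*Proof* Put

$$\kappa(s)=\frac{1-s}{1+s},\qquad r_l=\frac{\eta_l}{\Gamma_l}\in[1/L,1],\qquad\theta_l=\frac12\Big(1-\frac lK\Big).$$

Starting from $\varphi_0=\psi_0=1$, define

$$\varphi_{l+1}=\varphi_l/\kappa(\theta_{l+1}r_l),\qquad\psi_{l+1}=\kappa(\theta_lr_l)\psi_l.$$

Both sequences are positive, the first is nondecreasing, and the second is nonincreasing. With $\bar\varphi_l=(\varphi_l+\varphi_{l+1})/2$ and $\bar\psi_l=(\psi_l+\psi_{l+1})/2$, the recursions read

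$$\frac{\varphi_{l+1}-\varphi_l}{\eta_l}=\frac{2\theta_{l+1}}{\Gamma_l}\bar\varphi_l,\qquad\frac{\psi_l-\psi_{l+1}}{\eta_l}=\frac{2\theta_l}{\Gamma_l}\bar\psi_l.\tag{2.8}$$

The products $Q_l=\varphi_l\psi_l$ satisfy

$$\log\frac{Q_l}{Q_{l+1}}=\int_{\theta_{l+1}r_l}^{\theta_lr_l}\frac{2\,ds}{1-s^2}\in\Big[\frac1{LK},\frac4{3K}\Big],$$

because the interval of integration lies in $[0,1/2]$ and has length $r_l/(2K)$. Hence $Q_l\ge\exp(-4/3)>1/4$ for $l\le K$, and $Q_l-Q_{l+1}\ge1/(4LK)$.

Next let

$$c=\frac1{3L},\qquad\alpha_l=\frac{c\min\{l,K-l\}}K,\qquad\beta_l=1-Q_l-\alpha_l^2.$$

Then $0\le\alpha_l\le c/2$, $|\alpha_{l+1}-\alpha_l|=c/K$, $\beta_0=0$, and

$$\beta_{l+1}-\beta_l\ge\frac1K\Big(\frac1{4L}-c^2\Big)\ge\frac{c^2L}K.\tag{2.9}$$

In $L^2(\mathbb R)\oplus\mathbb R$ define $e=(0,1)$ and

$$y_l=\big(\psi_l\mathbf 1_{[0,\varphi_l/\psi_l]}+\mathbf 1_{[-\beta_l,0]},\ (-1)^l\alpha_l\big).$$

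(The indicator functions are the usual realization of Gauss–Markov covariances by a time change of Brownian motion.) Since $\varphi_l/\psi_l$ and $\beta_l$ are nondecreasing,

$$\langle y_k,y_l\rangle=\varphi_k\psi_l+\beta_k+(-1)^{k+l}\alpha_k\alpha_l,\quad k\le l.\tag{2.10}$$

In particular $\|y_l\|=1$, so $\langle z_l,v_l\rangle=0$. Also

$$|\langle z_l,e\rangle|=\frac c{2K},\qquad|\langle v_l,e\rangle|\le\frac c{\eta_l},\tag{2.11}$$

and (iii) follows.

For $k<l$, formulas (2.8) and (2.10) give

$$\begin{aligned}\langle z_k,v_l\rangle+\langle z_l,v_k\rangle={}&2\bar\varphi_k\bar\psi_l\Big(\frac{\theta_l}{\Gamma_l}-\frac{\theta_{k+1}}{\Gamma_k}\Big)-\frac{\beta_{k+1}-\beta_k}{\eta_k}\\&+\langle z_k,e\rangle\langle v_l,e\rangle+\langle z_l,e\rangle\langle v_k,e\rangle.\end{aligned}$$

The first term is nonpositive. Since $\eta_k\le\Gamma_k\le\Gamma_l\le L\eta_l$, (2.11) bounds the second line by $c^2L/(K\eta_k)$. Thus (2.9) yields (i).

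Finally, $\langle y_l,y_K\rangle=\varphi_l\psi_K+\beta_l$ is positive and nondecreasing in $l$. Moreover $\langle y_l,y_0\rangle=\psi_l$, so $\langle z_l,y_0\rangle=\bar\psi_l$ and $\Gamma_l\langle v_l,y_0\rangle=2\theta_l\bar\psi_l$. This proves (ii). □

From here through Theorem 2.10 we fix a constant $L$. If (H3) holds, $L\ge1$ is any number strictly larger than the supremum in (H3). Otherwise $L=1$.

**Lemma 2.9** *Suppose that (H2) fails. For each integer $s\ge0$ and each $\delta\in(0,1)$, there are orthonormal vectors $e,f,f'$ and a finite monotone chain $(z_k,v_k)_{s\le k\le r}$ in a separable Hilbert space such that:*

(i) *$z_s^-=f$, $z_r^+=f'$, and the defect is at most $2\delta$;*

(ii) *$\langle z_k,v_k\rangle=0$, $\|z_k\|\le1$ and $\|v_k\|\le\delta$ for all $k$;*

(iii) *$\langle z_k,f\rangle\ge-\delta$, $\langle v_k,f'\rangle\le0$ and $|\langle z_k,e\rangle|\le\delta$ for all $k$;*

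(iv) *$\|z_k^+-z_k^-\|=\sqrt2$ for some $k$;*

(v) *if (H3) holds, then $\langle z_k^-,e\rangle=1/(6L)$ for some $k$.*

*Proof* The chain will consist of a slow unitary motion, one long step, and, under (H3), the path of Lemma 2.8.

*Step 1: choice of parameters.* In $L^2(\mathbb R)$ consider the unit vector $b(\tau)=\sqrt2\exp(\tau)\mathbf 1_{\tau<0}$. Choose a unit vector $\chi\in C_c^\infty((-\infty,0))$ with $\|\chi-b\|\le\delta$. Then $\langle\chi,b\rangle>0$. If (H3) holds, let $K\ge1/\delta$ be a multiple of $4$. Otherwise let $K=0$. Write $D=d/d\tau$ and $C=2\max\{\|D\chi\|,L\}$.

If $j\le n$ and $h_j=M_n$, then $h_j=M_j$ and $h_j^2/\sigma_j\ge h_n^2/\sigma_n$. So $h_n^2/\sigma_n$ is unbounded along the indices with $h_n=M_n$. Since $h_n\ge h_n^2/\sigma_n$, there are arbitrarily large $n>s$ with

$$h_n=M_n,\qquad\frac{4\|D^2\chi\|\sigma_n}{h_n^2}+\frac{2(K+1)C}{h_n}\le\delta.\tag{2.12}$$

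Fix such an $n$. If (H3) holds, take it so large that

$$h_k\le Lh_l\quad\text{for }n\le k\le l\le n+K.\tag{2.13}$$

Set $r=n+K$.

*Step 2: the indices $s\le k<n$.* Let $\lambda_k=h_k/h_n\in(0,1]$. The operator $D$ is skew-adjoint on $L^2(\mathbb R)$, and the operators

$$V_k=(I+\lambda_kD)(I-\lambda_kD)^{-1}$$

are commuting unitary Fourier multipliers. Let $\mathcal S$ be the space of smooth functions that vanish on $[0,\infty)$ and belong to $L^2(\mathbb R)$ together with all their derivatives. The formula

$$\big((I-\lambda D)^{-1}w\big)(\tau)=\int_0^\infty\exp(-\rho)\,w(\tau+\lambda\rho)\,d\rho$$

shows that $(I-\lambda_kD)^{-1}$ and $V_k$ preserve $\mathcal S$. Integration by parts gives

$$\langle Dw,b\rangle=-\langle w,b\rangle,\quad\text{and hence}\quad\langle V_kw,b\rangle=\frac{1-\lambda_k}{1+\lambda_k}\langle w,b\rangle,\qquad w\in\mathcal S.\tag{2.14}$$

Therefore $\langle V\chi,b\rangle\ge0$ for every product $V$ of the operators $V_k$.

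Put $w_n=\chi$, and for $s\le k<n$ put

$$w_k=V_k\cdots V_{n-1}\chi,\qquad z_k=(I-\lambda_kD)^{-1}w_{k+1},\qquad v_k=\frac2{h_n}Dz_k.$$

Then $z_k^-=w_k$ and $z_k^+=w_{k+1}$ are unit vectors. Let $f=w_s$. We have $\langle b,f\rangle\ge0$ and, for $s\le k\le n$,

$$\langle w_k,f\rangle=\langle\chi,V_s\cdots V_{k-1}\chi\rangle\ge\langle b,V_s\cdots V_{k-1}\chi\rangle-\delta\ge-\delta.\tag{2.15}$$

Each $z_k$ is obtained from $\chi$ by a multiplier of modulus at most one. So $\|D^iz_k\|\le\|D^i\chi\|$ for $i=1,2$. For $s\le k\le n-2$, the equality $z_k^+=z_{k+1}^-$ gives $z_k-z_{k+1}=\lambda_kDz_k+\lambda_{k+1}Dz_{k+1}$. It follows that

$$\sum_{k=s}^{n-2}\|v_{k+1}-v_k\|\le\frac{4\|D^2\chi\|\sigma_n}{h_n^2}.\tag{2.16}$$

*Step 3: the indices $n\le k\le r$.* If $K>0$, apply Lemma 2.8 with $\eta_l=h_{n+1+l}$ and $\Gamma_l=M_{n+1+l}$. Its hypotheses hold by (2.13) and $h_n=M_n$. Let $E$ be the space it provides, and assign its pairs, in order, to the indices $n+1,\dots,n+K$. If $K=0$, let $E=\mathbb R^2$ with orthonormal basis $y_0,e$.

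In either case we work in the orthogonal sum $L^2(\mathbb R)\oplus E$ and set

$$z_n=\frac{b+y_0}2,\qquad v_n=\frac{b-y_0}{h_n},\qquad f'=y_K.$$

The vectors $e,f,f'$ are orthonormal. Since $z_n^-=b$ and $z_n^+=y_0$, (iv) holds. Lemma 2.8(iii) gives (v).

*Step 4: verification.* All the endpoints $z_k^\pm$ are unit vectors, so $\langle z_k,v_k\rangle=0$ and $\|z_k\|\le1$. We have $\|v_k\|\le2\|D\chi\|/h_n$ for $k<n$, and $\|v_k\|\le2/h_k\le2L/h_n$ for $k\ge n$. Thus $\|v_k\|\le C/h_n\le\delta$, which proves (ii).

Consecutive endpoints agree, except that $\|z_n^--z_{n-1}^+\|=\|b-\chi\|\le\delta$. The $K+1$ differences $\|v_{k+1}-v_k\|$ not counted in (2.16) are each at most $2C/h_n$. So (2.12) gives (i).

The first inequality in (iii) follows from (2.15) for $k<n$, from $\langle b,f\rangle\ge0$ for $k=n$, and from orthogonality for $k>n$. The other two follow from orthogonality for $k<n$ and from Lemma 2.8 for $k>n$. For $k=n$ we have $\langle v_n,f'\rangle=-\langle y_0,y_K\rangle/h_n\le0$ and $\langle z_n,e\rangle=0$.

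It remains to prove monotonicity. By (ii), this means that

$$S_{kl}:=\langle z_k,v_l\rangle+\langle z_l,v_k\rangle\le0\quad\text{for }k<l.$$

There are five cases.

- If $k<l<n$, then $S_{kl}=0$ because $D$ is skew-adjoint.
- If $k<l=n$, then $S_{kl}=(\langle z_k,b\rangle+\langle Dz_k,b\rangle)/h_n=0$ by (2.14).
- If $k<n<l$, then $S_{kl}=0$ by orthogonality.
- If $k=n<l$, then $S_{kl}=\frac12\langle v_l,y_0\rangle-\langle z_l,y_0\rangle/h_n\le0$ by Lemma 2.8(ii) and $M_l\ge h_n$.
- If $n<k<l$, then $S_{kl}\le0$ by Lemma 2.8(i). □

We now join infinitely many of these chains, using the same direction $e$ in all of them.

**Theorem 2.10** *Let $H$ be infinite-dimensional, and suppose that (H2) fails. Then there are a nonexpansive $T:H\to H$ with $T0=0$ and a point $x_0$ such that Algorithm I satisfies $\|x_{n+1}-x_n\|>1$ for infinitely many $n$. If (H3) holds, they can be chosen so that, in addition, $\{x_n\}$ does not converge weakly.*

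*Proof* Choose an orthonormal system $e,g,f_1,f_2,\dots$ in $H$, together with mutually orthogonal infinite-dimensional closed subspaces $E_1,E_2,\dots$ orthogonal to this system. Put

$$\varepsilon=\frac1{200L},\qquad\varepsilon_j=2^{-j}\varepsilon,\qquad\nu_0=\varepsilon.$$

We divide the nonnegative integers into consecutive finite intervals $I_1,I_2,\dots$ as follows. At stage $j\ge1$, apply Lemma 2.9 with $s$ equal to the first unused index and with

$$\delta=\delta_j:=\varepsilon_{j-1}\nu_{j-1}/12.$$

Let $I_j$ be the index interval of the resulting chain. By a linear isometry, place the chain in $\operatorname{span}\{e,f_j,f_{j+1}\}\oplus E_j$ so that its three distinguished vectors become $e,f_j,f_{j+1}$. Then choose $\nu_j$ with

$$0<\nu_j\le\nu_{j-1}/2,\qquad\nu_j\sum_{k\in I_j}h_k\le\varepsilon_j.$$

Note that $\delta_j\le\varepsilon_j$ and $\nu_j\le\varepsilon_j$.

This defines $(z_k,v_k)$ for all $k\ge0$. Let $k\in I_i$ and $l\in I_j$ with $i<j$. Lemma 2.9(ii) gives $\langle z_k,v_l\rangle\le\delta_j$. Only the direction $e$ and, when $j=i+1$, the direction $f_j$ contribute to $\langle z_l,v_k\rangle$. The first contributes at most $\delta_j$. So does the second, because $\langle z_l,f_j\rangle\ge-\delta_j$ and $-1\le\langle v_k,f_j\rangle\le0$. Hence

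$$\langle z_k-z_l,v_k-v_l\rangle\ge-3\delta_j.\tag{2.17}$$

To restore monotonicity, put

$$\tilde z_k=z_k+\varepsilon_jg,\qquad\tilde v_k=v_k+\nu_jg,\quad k\in I_j.$$

Then $\langle\tilde z_k,\tilde v_k\rangle>0$, and differences within each $I_j$ are unchanged. For $k\in I_i$ and $l\in I_j$ with $i<j$, the left side of (2.17) increases by

$$(\varepsilon_i-\varepsilon_j)(\nu_i-\nu_j)\ge\varepsilon_i\nu_i/4\ge3\delta_j.$$

So $(\tilde z_k,\tilde v_k)_{k\ge0}$ is a monotone chain.

In the original chain, the endpoints at the junction of $I_j$ and $I_{j+1}$ both equal $f_{j+1}$. Its defect is therefore at most $\sum_{j\ge1}(2\delta_j+\delta_j+\delta_{j+1})\le4\varepsilon$. The components along $g$ add at most

$$\varepsilon_1+\sum_{j\ge1}\nu_j\sum_{k\in I_j}h_k+\nu_1\le2\varepsilon.$$

Lemma 2.7 now provides $T$ and $x_0$ with $\|x_n-\tilde z_n^--\tilde v_n/2\|\le6\varepsilon$ for all $n$. For $n\in I_j$ we also have

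$$\|\tilde z_n^-+\tfrac12\tilde v_n-z_n^-\|\le\varepsilon_j+\tfrac12(h_n\nu_j+\delta_j+\nu_j)\le2\varepsilon.$$

Consequently,

$$\|x_n-z_n^-\|\le8\varepsilon,\quad n\ge0.\tag{2.18}$$

By Lemma 2.9(i), (iv) and (2.18), each $I_j$ contains an index $n$ with

$$\|x_{n+1}-x_n\|\ge\sqrt2-2\delta_j-16\varepsilon>1.$$

At the first index $n$ of $I_j$ we have $z_n^-=f_j$, so $\langle x_n,e\rangle\le8\varepsilon$. If (H3) holds, Lemma 2.9(v) gives another $n\in I_j$ with

$$\langle x_n,e\rangle\ge\frac1{6L}-8\varepsilon>25\varepsilon.$$

In that case $\{\langle x_n,e\rangle\}$ does not converge. □

The main result of the paper follows.

**Theorem 2.11** *Let $H$ be an infinite-dimensional Hilbert space, and let $\{h_n\}$ be any sequence of positive numbers. The following are equivalent.*

(a) *$\sum_nh_n=\infty$ and $h_n^2=O(h_0+\dots+h_n)$.*

(b) *For every nonexpansive $T:H\to H$ with $\operatorname{Fix}(T)\ne\emptyset$ and every $x_0$, the sequence (1.1) converges weakly to a fixed point of $T$ and $\|x_{n+1}-x_n\|\to0$.*

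*If $\{h_n\}$ satisfies (H3), they are also equivalent to the following.*

(c) *For every such $T$ and every $x_0$, the sequence (1.1) converges weakly to a fixed point of $T$.*

*The same holds for Algorithm II with $h_n=2t_n/(2-t_n)$.*

*Proof* Theorem 2.5 shows that (a) implies (b), and (b) clearly implies (c). By Proposition 2.6, (c) implies (2.7). This gives (H1), since $t_n(2-t_n)\le2h_n$. By Theorem 2.10, (b) implies (H2), and so does (c) when (H3) holds. □

**Example 2.12** The stepsizes $h_n=(n+1)^\beta$ satisfy (H3) for every real $\beta$. They have property (c) exactly when $-1\le\beta\le1$. The stepsizes

$$h_n=(n+2)\log(n+2)\tag{2.19}$$

satisfy (H3) and (2.7), but $h_n^2/\sigma_n\sim2\log n$. They therefore give convergence in every finite-dimensional Hilbert space, while weak convergence fails for some nonexpansive self-mapping of $\ell^2$ with a fixed point. The same is true of any stepsizes within constant factors of (2.19).

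Finally, we show that (c) does not imply (a) without some regularity assumption.

**Proposition 2.13** *Let $0<\alpha\le\beta$ and $N=\{n:\alpha\le h_n\le\beta\}$. Suppose that, for some $K$, every set of $K$ consecutive indices meets $N$. Then $\{x_n\}$ converges weakly to a fixed point of $T$.*

*Proof* For $p,p'\in\operatorname{Fix}(T)$, the sequence $\|x_n-p\|^2-\|x_n-p'\|^2$ converges. Hence

$$\lim_n\langle x_n,p-p'\rangle\ \text{ exists}.\tag{2.20}$$

By Lemma 2.1, $Ax_n\to0$ along $N$. So Lemma 2.4 shows that $\{x_n\}_{n\in N}$ converges weakly to some $p\in\operatorname{Fix}(T)$.

We claim that if $x_k\to p$ weakly along a subsequence, then $x_{k+1}\to p$ weakly along it as well. Let $q$ be a weak cluster point of the latter sequence. Passing to a further subsequence, we may assume that $x_{k+1}\to q$ weakly, and that either all $h_k\le1$ or all $h_k>1$. Recall that $h_k\|a_k\|^2\to0$.

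In the first case $\|x_{k+1}-x_k\|=h_k\|a_k\|\to0$, so $q=p$. In the second case $Am_k\to0$ and $m_k\to p'=(p+q)/2$ weakly, so $p'\in\operatorname{Fix}(T)$. Then (2.20) gives $\langle q-p,p-p'\rangle=0$, and again $q=p$. This proves the claim.

By induction, for each $i\ge0$ we have $x_{n+i}\to p$ weakly as $n\to\infty$ in $N$. Every large index has the form $n+i$ with $n\in N$ and $0\le i<K$, and the result follows. □

For instance, one may take $h_n=1$ for even $n$ and $h_n=2^n$ for odd $n$, although (H2) then fails. We do not determine all the sequences outside the class (H3) that have property (c).

## 3 Applications

We first return to the two problems treated in [2, Section 3].

### 3.1 Periodic solutions of evolution equations

Consider an equation

$$u'+\Lambda(t)u=f(t,u),\quad t>0,$$

in $H$, where the linear operators $\Lambda(t)$ and the mapping $f$ are $\xi$-periodic in $t$. Assume that each initial value determines a unique mild solution, that the distance between any two solutions is nonincreasing, and that a $\xi$-periodic solution exists. Browder [14] gives conditions for the existence of such a solution.

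The period map $T:u(0)\mapsto u(\xi)$ is then nonexpansive, and its fixed points are the initial values of the $\xi$-periodic solutions. By Theorem 2.5, Algorithm I converges weakly to one of these initial values for all stepsizes satisfying (H1) and (H2). If $u_n$ is the solution starting from $x_n$, then (2.6) also gives

$$\|u_n(\xi)-u_n(0)\|\le\frac{2(1+M_n)}{\sqrt{\sigma_n}}\operatorname{dist}(x_0,\operatorname{Fix}(T)).$$

### 3.2 Fredholm integral equations

Let $g:[0,1]\to\mathbb R$ and $F:[0,1]^2\times\mathbb R\to\mathbb R$ be continuous, with $|F(t,s,x)-F(t,s,y)|\le|x-y|$. By the Cauchy–Schwarz inequality,

$$(Tx)(t)=g(t)+\int_0^1F(t,s,x(s))\,ds$$

is nonexpansive on $L^2[0,1]$. We assume that the equation $x=Tx$ has a solution. This is not automatic, as the choice $g=1$, $F(t,s,x)=x$ shows.

The mapping $T$ is compact. To see this, note that $|F(t,s,x)|\le C+|x|$ for some constant $C$. If $\|x\|\le R$, the set $\{s:|x(s)|>N\}$ thus contributes at most $CR^2/N^2+R^2/N$ to the integral in absolute value. On $[0,1]^2\times[-N,N]$ the function $F$ is uniformly continuous. So the image of a ball is uniformly bounded and equicontinuous, and the Arzelà–Ascoli theorem applies.

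By Proposition 2.6, Algorithm II converges to a solution in the norm of $L^2[0,1]$ whenever $t_n\in(0,2)$ and $\sum t_n(2-t_n)=\infty$.

### 3.3 The relaxed proximal point algorithm

For a maximal monotone operator $B$ with a zero, consider

$$x_{n+1}=x_n+\rho_n\big[(I+\gamma_nB)^{-1}x_n-x_n\big],\qquad\gamma_n>0,\quad\rho_n\in(0,2).\tag{3.1}$$

Weak convergence is known when $\gamma_n$ is constant and $\sum\rho_n(2-\rho_n)=\infty$, by Reich's theorem on Mann's iteration [15]. It is also known when $\inf\gamma_n>0$ and $0<\inf\rho_n\le\sup\rho_n<2$ [7]. The natural common extension of these two results is false.

**Corollary 3.1** *There are a maximal monotone operator $B$ on $\ell^2$ with $0\in B0$, a point $x_0$, and increasing sequences $\gamma_n>1$ and $\rho_n\in(1,2)$ with $\sum\rho_n(2-\rho_n)=\infty$, such that (3.1) does not converge weakly.*

*Proof* Take the stepsizes (2.19), and let $T$ and $x_0$ be given by Theorem 2.10. Let $B$ have the graph

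$$\big\{\big(\tfrac12(x+Tx),\,x-Tx\big):x\in\ell^2\big\}.$$

This graph contains $(0,0)$, and it is monotone because $T$ is nonexpansive. Since $I+B/2$ is onto, $B$ is maximal monotone by Minty's theorem [13].

Put $\gamma_n=(1+h_n)/2$ and $\rho_n=2h_n/(1+h_n)$. The point $\zeta_n=m_n-a_n/2$ satisfies $a_n\in B\zeta_n$ and $x_n=\zeta_n+\gamma_na_n$. Thus $\zeta_n=(I+\gamma_nB)^{-1}x_n$ and

$$x_n+\rho_n(\zeta_n-x_n)=x_n-h_na_n=x_{n+1}.$$

So (3.1) generates the sequence of Theorem 2.10, which does not converge weakly. Finally, $\sum\rho_n(2-\rho_n)=\sum4h_n/(1+h_n)^2=\infty$. □
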